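# Public Bribing Contracts and the Limits of Counterincentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karakostas, Kiayias and Zacharias show that a Proof-of-Stake ledger with attack threshold $\alpha$ has a safe equilibrium against fixed per-party bribes that total at most $\alpha T$ or at most $\alpha D$. Here $T$ is the value that an attack destroys and $D$ is the value of the slashing or dilution payouts. We determine how far these guarantees extend when the briber may publish an arbitrary contract that never pays more than $B\le T$. We work in the one-shot game with simultaneous moves and $\alpha\le 1/2$.

First, when all parties are small, we give a contract against which every counterincentive must pay at least $B^2/(\alpha T+2B)-o(T)$ in a safe equilibrium. Second, for equal power and $B<\alpha T$, we show that every contract admits a safe equilibrium at expected cost at most $B^2/(\alpha T-B)$. This defense uses a trusted party that reads the contract and then instructs and rewards the participants privately. Third, we extend the defense to a hard cap on payouts and to small parties of unequal power.

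Consequently, for many equal parties and $D$ a fixed small fraction of $T$, the largest budget that can be withstood is $\sqrt{\alpha TD}+O(D)$. For unequal small parties we determine it up to a factor that depends on their spread. With fixed payouts or public instructions it is only $O(D)+o(T)$.

## 1 Introduction

A Proof-of-Stake (PoS) ledger loses safety when parties holding a fraction $\alpha$ of the power, usually a third, sign conflicting blocks. Two things discourage a rational party from selling such a signature. One is *token toxicity*: a successful attack lowers the token's price and destroys a total value $T$. The other is a *counterincentive*: the protocol controls payouts of total value $D$, such as deposits or newly minted tokens, and withholds them from offenders.

Karakostas, Kiayias and Zacharias [1], henceforth KKZ, quantify both for *guided* bribes, which pay each party a fixed amount for an infraction. With proportional rewards, the attack fails in some equilibrium if the bribes total at most $\alpha T$ [1, Lemma 1, Theorem 2]. With payouts, the same holds up to $\alpha D$ [1, Lemma 2, Theorem 10]. In the first equilibrium, parties take bribes until one more would cause the attack. Every remaining party is then pivotal, and refuses.

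A smart contract, however, can make each payment depend on what everybody does. It can pay the pivotal party, or pay parties to be unpredictable so that hardly anyone is pivotal. How large a budget can the *best possible* counterincentive withstand against such contracts?

One might expect toxicity to become worthless, leaving a bound of order $D$. We show that this is so for the payout rule of KKZ, but not in general. For equal parties and small $D/T$, the optimum is, to leading order, the geometric mean of $\alpha T$ and $D$.

### Outline and Contributions

Sections 3 and 4 set up the game. The adversary publishes a contract with budget $B$. A *guardian*, which controls the payouts, reads it and may send private instructions. The parties then move simultaneously. As in KKZ, the defense succeeds if some equilibrium is safe.

Section 5 gives the lower bound. When all parties are small, one explicit contract forces every guardian to spend about $B^2/(\alpha T+2B)$. This covers slashing, dilution, redistribution and rewards for informers.

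Section 6 shows that this bound is attained for equal power, including its leading constant as $B/T\to0$. It also treats hard caps and unequal power.

Section 7 shows that the gain disappears if the payouts are fixed or the instructions are public. Table 1 collects the results.

| Use of the payouts | Largest budget withstood |
|---|---|
| Fixed share for each honest party, as in [1] | at most $D+o(T)$ |
| Arbitrary, with public instructions | at most $12D+o(T)$ |
| Arbitrary, with private instructions | between $\sqrt{\alpha TD}-4D$ and $\sqrt{\alpha TD}+2D$ |

*Table 1: $n$ equal parties, $n\to\infty$, and $0<D\le\alpha T/64$ fixed.*

The positive results concern what is possible in principle. The guardian is trusted, and its instructions and rewards are hidden from the contract. It may tell some parties to commit infractions, always below the threshold. We do not claim that the safe equilibrium is unique or efficiently computable.

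## 2 Related work

#### Bribing

Bonneau [2] studied the bribery of miners and discussed counter-bribes as a response. Bribing contracts are implemented in [3, 4]. Newman [5] showed that attacks on small Proof-of-Work miners are cheap, because each must be compensated only for its own small effect on the outcome. Our lower bound uses this principle, but must also defeat a defender who correlates the parties in order to make them pivotal.

#### Slashing and Other Counterincentives

Deb, Raynor and Kannan [6] argue that toxicity is inadequate without slashing. Chung and Liu-Zhang [7] study equivocation that escapes slashing, in a model without toxicity. Mouallem et al. [8] obtain bribery resistance quadratic in the number of nodes for alerting, and Berger et al. [9] analyze bidding contests over censorship. Those bounds are linear in the defender's funds, whereas ours grows with their square root.

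#### Vote Buying and Mediation

Dal Bó [10] showed that payments contingent on being pivotal can buy a committee almost for free. Louis-Sidois and Musolff [11] study a single buyer facing voters who care about the outcome. The order of moves that we use, with the defender last, is that of Groseclose and Snyder [12]; Morgan and Várdy [13] add contingent bribes to their model.

Our guardian is a mediator with payments, as in Monderer and Tennenholtz [14]. Its equilibria are the correlated equilibria with payments of Zhang et al. [15]. Testing a family of deviations against a product of stationary distributions is a known method for proving that correlated equilibria exist [16, 17, 18]. We add a reset to the Markov chains and restrict the product to safe profiles. To our knowledge, neither the quadratic defense nor the matching lower bound was known.

## 3 Framework and Preliminaries

### 3.1 Parties and Utilities

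Party $i\in[n]$ has power $\mu_i>0$, where $\sum_i\mu_i=1$. Let $\bar\mu=\max_i\mu_i$ and $\alpha\in(0,1/2]$. Each party chooses, without seeing the others' choices, between following the protocol and committing the infraction. These are the two strategies used in the safe equilibria of [1].

The attack succeeds if the infracting power is at least $\alpha$. The exchange rate then falls from $x_{\max}$ to $x_{\min}<x_{\max}$. Party $i$'s stake and expected block rewards amount to $\mu_iV$ tokens under either choice. Hence an attack costs it $\mu_iT$, where $T=V(x_{\max}-x_{\min})$.

### 3.2 Probabilistic Tools

We write $E[Y;F]$ for $E[Y\mathbf 1_F]$. Besides the minimax theorem and Chebyshev's inequality, we use three facts.

- *Harris [19].* Two nonincreasing functions of independent Bernoulli variables are nonnegatively correlated.
- *Hoeffding [20].* A sum of independent variables with ranges of lengths $\ell_i$ deviates from its mean by at least $t$ with probability at most $2\exp(-2t^2/\sum_i\ell_i^2)$.
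- *Erdős [21].* Given $N$ numbers that are all at least $\ell>0$, the sum of a uniformly random subset lies in a given half-open interval of length $\ell$ with probability at most $2^{-N}\binom{N}{\lfloor N/2\rfloor}$.

## 4 Formal Model of Contracts and Counterincentives

### 4.1 Bribing Contracts

**Definition 1.** A *contract with budget $B$* gives each party a finite set $S_i$ of moves. Each move is either honest or infracting, both kinds occur, and $0$ denotes an honest move. The contract specifies payments $t_i(s)\ge0$ with $\sum_it_i(s)\le B$ for every profile $s$.

A move may include a message to the contract. Guided and effective bribing [1] are special cases without messages.

Let $A(s)$ be the set of infractors and $w(s)$ their power. A profile is *safe* if $w(s)<\alpha$. Up to a constant, party $i$'s utility is
$$u_i(s)=t_i(s)-\mu_iT\,\mathbf 1[w(s)\ge\alpha].\tag{1}$$

### 4.2 Guardians

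**Definition 2.** A *guardian* sees the contract and commits to a randomized procedure. It may exchange private messages with the parties before they move. Afterwards it pays each party a nonnegative amount, which may depend on its coins, the messages and all moves, and which is added to (1).

The *cost* of a Nash equilibrium of this game is the guardian's expected total payment. A *defense* is a guardian together with an equilibrium in which the profile is always safe. It has *cap $D$* if the total payment never exceeds $D$.

Returning a deposit counts as a payment. Thus the rule of [1], which gives $\mu_iG$ tokens to each honest party, is a guardian with cap $D=Gx_{\max}$. Our defenses pay only obedient parties and are always safe in equilibrium, so they too can pay in tokens valued at $x_{\max}$.

The contract sees only the moves. A party may tell it about an instruction, but cannot prove the claim.

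## 5 A Lower Bound for All Counterincentives

The contract singles out a small *core*, consisting of the largest parties, and calls the rest the *crowd*. While the ledger is safe, infractors in the crowd share a pot. The guardian can deter them by making them pivotal often enough.

The core makes this expensive. Whenever a crowd member is pivotal, the core can gain a total of about $B$ by changing moves, either to complete the attack or to step back from it. The guardian has to outbid these offers.

**Theorem 1.** *Suppose that:*

- *the power distribution is arbitrary;*
- *$0<B\le T$.*

*Each bound below is achieved by some contract with budget $B$ and no messages. It holds for every guardian and every equilibrium, where $\pi$ is the attack probability in that equilibrium. The implied constants are absolute.*

1. $\displaystyle \text{cost}\ \ge\ (1-2\pi)\,\frac{B^2}{\alpha T+2B}-O(T\bar\mu^{1/3})$.
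2. $\displaystyle \text{cost}\ \ge\ (1-\pi)\,\frac{B^2}{4\alpha T+2B}-O(T\bar\mu^{1/3})$.

The first part gives the sharp constant for defenses. By the second, when parties are small and the guardian spends much less than $B^2/T$, the attack is almost certain in every equilibrium.

## 6 Private Counterincentives

### 6.1 Equal Power

A budget $B$ shared by a fraction $\alpha$ of the power offers party $i$ about $\mu_iB/\alpha$. To deter that party, it suffices that it be pivotal with probability $B/(\alpha T)$. So the guardian need only bring the ledger to the brink with this probability, provided nobody knows when it does.

At the brink it may have to outbid offers worth $B$. This suggests a cost of $B\cdot B/(\alpha T)$. The next theorem confirms the estimate for every contract and every $n$.

**Theorem 2.** *Suppose that:*

- *$\mu_i=1/n$ for all $i$;*
- *$0<B<\alpha T$.*

*Then every contract with budget $B$ admits a defense of cost at most $B^2/(\alpha T-B)$.*

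### 6.2 Hard Caps and Unequal Power

Theorem 2 bounds an expectation, while the payouts in [1] are a fixed pool. We now impose a cap and allow unequal power. Define
$$h=\frac1{\bar\mu}\min\Big\{\sum_i\mu_i^2z_i\ :\ z\in[0,1]^n,\ \sum_i\mu_iz_i\ge\alpha\Big\}.$$
We have $h\le\alpha$, with equality for equal power. If the parties smaller than $\bar\mu/\ell$ hold at most $\alpha/2$ in total, then $h\ge\alpha/(2\ell)$. Set
$$\Lambda=\alpha T\ \text{ for equal power},\qquad \Lambda=hT/3\ \text{ otherwise.}$$

**Theorem 3.** *For every $\gamma>0$ there is $\mu_0>0$ with the following property. Suppose that:*

- *$\bar\mu\le\mu_0$;*
- *$\gamma T\le B\le\Lambda/8$.*

*Then every contract with budget $B$ admits a defense with cap $B^2/(\Lambda-7B)$.*

### 6.3 Bribing Budget

Let $B^*(D)$ be the supremum of the budgets for which every contract admits a defense with cap $D$.

**Corollary 1.** *If $\gamma T\le D\le\Lambda/64$ and $\bar\mu$ is small enough in terms of $\gamma>0$, then*
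$$\sqrt{\Lambda D}-4D\ \le\ B^*(D)\ \le\ \sqrt{\alpha TD}+2D.$$

For example, take $\alpha=1/3$, payouts worth $0.1\%$ of $T$, and sufficiently many equal parties. Then $B^*(D)$ lies between $14D$ and $21D$.

## 7 Fixed Payouts and Public Instructions

The defense departs from [1] in two ways: it redirects the payouts, and it correlates the parties privately. Neither change suffices alone.

**Theorem 4.** *Suppose that:*

- *each honest party receives $\mu_iG$ tokens and each infractor receives none;*
- *$D=Gx_{\max}\le T$.*

*Then some contract with budget $D+O(T\bar\mu^{1/7})$ makes the attack succeed with probability $1-O(\bar\mu^{1/21})$ in every correlated equilibrium.*

**Theorem 5.** *Suppose that:*

- *the guardian sends only a public signal, after which the parties randomize independently;*
- *$0<B\le T$.*

*Then, for some contract with budget $B$ and every such guardian, each equilibrium with attack probability $\pi$ costs at least $(1-\pi)B/12-O(T\bar\mu^{1/3})$.*

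## 8 Conclusion

Against public contracts and small parties, toxicity alone withstands a vanishing fraction of the bound $\alpha T$ in [1]. A fund that can be directed privately recovers part of it. For many equal parties and small fixed $D/T$, it withstands $\sqrt{\alpha TD}+O(D)$, and no counterincentive in this model does better.

Three questions remain. First, we do not know the exact dependence on unequal power. Second, it would be useful to replace the guardian by an efficient protocol among the parties. Third, our defense does not cover an adversary who also sends private offers, or who revises the contract after the guardian moves.

## A Proofs

### A.1 Duality

A *family of rates* consists of numbers $r_i(a,b)\ge0$ for $a,b\in S_i$, with $r_i(a,a)=0$. Define
$$q_i(a)=\sum_br_i(a,b),\qquad M(s)=\max_iq_i(s_i),$$
$$\Gamma(s)=\sum_i\sum_br_i(s_i,b)\big(u_i(b,s_{-i})-u_i(s)\big).$$
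The family is *normalized* if all $q_i(a)\le1$. For a distribution $\nu$ on profiles, let $\mathrm{Reg}(\nu)$ be the maximum of $E_\nu[\Gamma]$ over normalized families.

**Lemma 1.** *Fix a contract and $D\ge0$.*

1. *An equilibrium whose moves have distribution $\nu$ costs at least $\mathrm{Reg}(\nu)$.*
2. *If every normalized family has a safe $s$ with $\Gamma(s)\le D$, there is a defense of cost at most $D$.*
3. *If every family has a safe $s$ with $\Gamma(s)\le D\,M(s)$, there is a defense with cap $D$.*

*Proof.* (1) Party $i$ can follow its strategy and then replace its move $a$ by $b$ with probability $r_i(a,b)$. The others' moves are unaffected, and it forfeits at most its whole payment from the guardian. So its expected payment is at least its expected gain in $u_i$. Sum over $i$.

(2) By the minimax theorem, some $\nu$ supported on safe profiles has $\mathrm{Reg}(\nu)\le D$. The guardian draws $s\sim\nu$ and tells $s_i$ to party $i$. If $i$ obeys, it receives
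$$\max_bE_\nu[u_i(b,s_{-i})-u_i(s)\mid s_i]\ge0.$$
Obedience is then an equilibrium, and its cost is $\mathrm{Reg}(\nu)$.

(3) Consider a zero-sum game in which the minimizer picks a safe $s$ and a party $j$, and the maximizer picks $(i,a,b)$ with $a\ne b$. The payoff is
$$\mathbf 1[s_i=a]\,\big(u_i(b,s_{-i})-u_i(s)-D\,\mathbf 1[j=i]\big).$$
A mixed strategy of the maximizer is a family of rates, and it earns $\Gamma(s)-Dq_j(s_j)$. By hypothesis, the value of the game is at most $0$.

The guardian draws $(s,j)$ from an optimal strategy of the minimizer. It tells $s_i$ to party $i$, keeps $j$ secret, and pays $D$ to $j$ if $j$ obeys. The inequalities for the triples $(i,a,b)$ say exactly that obedience is an equilibrium. ∎

### A.2 Proof of Theorem 1

We may assume that $\bar\mu$ is below a suitable absolute constant, since otherwise the error term makes the claim trivial.

**The contract.** The core consists of the $k=\lceil\bar\mu^{-2/3}\rceil$ largest parties. Let $\mu_c$ be the largest power in the crowd. Call a safe profile *calm* if $w+\mu_c<\alpha$, and *tense* otherwise. Let $j$ be the number of infractors in the core.

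Take parameters $H\in(0,B]$, $\rho\in[1,2]$ and $\kappa\in(0,1]$. Put $j_0=\rho k/(1+\rho)$ and
$$g(j)=\min\big\{1,\max\{0,(j-j_0)/\sqrt k\}\big\}.$$
The contract has three pots, and a pot with no claimant is not paid.

- At a safe profile, the crowd's infractors share $B-Hg(j)$ in proportion to power.
- At a calm profile, the core's honest members share $Hg(j)$ equally.
- At an unsafe profile, the core's infractors share $H(1-g(j))$ equally.

The total never exceeds $B$.

**The deviations.** Each core member switches its move at rate $1$. Each honest crowd member switches at rate $r=\kappa\alpha/(1-\alpha)\le1$. Infracting crowd members do not switch. This family is normalized.

Below, $g=g(j)$, and $\gtrsim$ means $\ge$ up to an additive error $O(T(k\bar\mu+k^{-1/2}))=O(T\bar\mu^{1/3})$. The core's losses from the exchange rate total at most $k\bar\mu T$, which is within this error.

At a safe profile, a core infractor who switches produces a calm profile, because its power is at least $\mu_c$. The payments reached by these switches sum to
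$$Hg(j-1)\,\frac{j}{k-j+1}\ \gtrsim\ \rho Hg.\tag{2}$$
Indeed, $g(j-1)>0$ implies $j/(k-j+1)\ge j_0/(k-j_0)=\rho$, and $g$ changes by at most $k^{-1/2}$ per step.

At a tense or unsafe profile, an honest core member who switches produces an unsafe profile. The payments reached by these switches sum to
$$H(1-g(j+1))\,\frac{k-j}{j+1}\ \gtrsim\ \frac{H(1-g)}{\rho}.\tag{3}$$
Indeed, $g(j+1)<1$ implies $j+1<j_0+\sqrt k$, so the fraction is at least $1/\rho-O(k^{-1/2})$.

We now bound $\Gamma$ in three cases.

*Calm.* The core currently receives at most $Hg$. An honest crowd member $i$ who switches keeps the profile safe and gains at least $(B-Hg)\mu_i/\alpha$. Such members hold power at least $1-\alpha-k\bar\mu$. With (2),
$$\Gamma\gtrsim(\rho-1)Hg+\kappa(B-Hg).$$

*Tense.* The core and the honest crowd currently receive nothing. The honest power is at most $1-\alpha+\bar\mu$, so the crowd contributes at least $-rT(1-\alpha+\bar\mu)$. With (2) and (3),
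$$\Gamma\gtrsim H/\rho-\kappa\alpha T.$$

*Unsafe.* The crowd contributes $0$, and the core currently receives at most $H(1-g)$. With (3),
$$\Gamma\gtrsim-H(1-1/\rho).$$

For part 1, take $H=B$, $\kappa=B/(\alpha T+2B)$ and $\rho=1+\kappa$. Then $H/\rho-\kappa\alpha T\ge B-\kappa B-\kappa\alpha T=\kappa B$. So $\Gamma\gtrsim\kappa B$ at safe profiles and $\Gamma\gtrsim-\kappa B$ at unsafe ones.

For part 2, take $H=B/2$, $\kappa=B/(2\alpha T+B)$ and $\rho=1$. Then $\Gamma\gtrsim\kappa B/2$ at safe profiles and $\Gamma\gtrsim0$ at unsafe ones.

Both claims now follow from Lemma 1(1). ∎

### A.3 A Test Distribution

Fix a family of rates and $\tau>0$. Consider the Markov chain on $S_i$ that jumps at the rates $r_i$ and also resets to $0$ at rate $\tau$. Its stationary distribution $\sigma_i$ is the unique solution of
$$(q_i(b)+\tau)\,\sigma_i(b)=\sum_a\sigma_i(a)r_i(a,b)+\tau\,\mathbf 1[b=0].\tag{4}$$
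It is continuous in $\tau$, and $\sigma_i(0)>0$.

Let $p_i<1$ be the probability of an infracting move under $\sigma_i$. Let $f_i$ be the sum of $\sigma_i(a)r_i(a,b)$ over honest $a$ and infracting $b$. Sum (4) over infracting $b$. The flow between infracting moves is at most the total flow out of them, so
$$f_i\ge\tau p_i.\tag{5}$$

In A.3–A.5, $E$ refers to the product $\sigma=\prod_i\sigma_i$. Put $Z=\sigma(\text{safe})>0$ and $W=\{\alpha\le w<\alpha+\bar\mu\}$. An infractor $i$ is *critical* if $w-\mu_i<\alpha\le w$. Let $c(s)$ be the total power of the critical parties.

**Lemma 2.** $\ E[\Gamma;\text{safe}]\le\tau BZ+B\,E[M+\tau;W]-\tau T\,E[c]$.

*Proof.* The coefficient of $t_i(s)$ on the left is
$$\sigma_{-i}(s_{-i})\Big(\sum_{a:\,(a,s_{-i})\text{ safe}}\sigma_i(a)r_i(a,s_i)-q_i(s_i)\sigma_i(s_i)\mathbf 1[s\text{ safe}]\Big).$$
By (4), this is at most $\tau\sigma(s)$ for safe $s$, and at most $(M(s)+\tau)\sigma(s)$ for $s\in W$. It is zero for all other $s$. The payments are nonnegative and sum to at most $B$, which gives the first two terms.

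Let $w_{-i}$ be the infracting power excluding $i$. The exchange-rate part of the left side equals
$$-T\sum_i\mu_if_i\,\sigma(\alpha-\mu_i\le w_{-i}<\alpha).$$
By (5) and independence, this is at most $-\tau TE[c]$. ∎

### A.4 Proof of Theorem 2

Take a normalized family, so that $M\le1$. With equal power, every infractor is critical on $W$, and hence $E[c]\ge\alpha\sigma(W)$.

Choose $\tau=B/(\alpha T-B)$. Then $B(1+\tau)=\tau\alpha T$, and Lemma 2 gives $E[\Gamma\mid\text{safe}]\le\tau B$. So some safe profile has $\Gamma\le B^2/(\alpha T-B)$, and Lemma 1(2) applies. ∎

### A.5 Proof of Theorem 3

Here $o(1)$ refers to $\bar\mu\to0$ with $\gamma$ fixed, uniformly in everything else. The hypotheses give $8\gamma T\le\Lambda\le hT\le\alpha T$. Put
$$D=\frac{B^2}{\Lambda-7B},\qquad \varepsilon=\frac{B}{\Lambda-6B}\ge\gamma.$$
Fix any family of rates. By Lemma 1(3), it suffices to find a safe $s$ with $\Gamma(s)\le DM(s)$.

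**Step 1: a tilted distribution.** Let $o_i=p_i/(1-p_i)$. For $\xi\ge0$, let $\tilde\sigma$ be the distribution proportional to $\sigma e^{-\xi w}$, with expectation $\tilde E$. It is a product distribution, and its infraction probabilities $\tilde p_i$ have odds $o_ie^{-\xi\mu_i}$.

Take the least $\xi\ge0$ with $\tilde E[w]\le\alpha-\sqrt{\bar\mu}$, and define
$$\theta=\sum_i\mu_i\tilde p_i(e^{\xi\mu_i}-1)\ge0,\qquad m=E[M\mid\text{safe}].$$
When $\tilde E[w]$ is positive, it decreases strictly to $0$ as $\xi$ grows. Hence $\xi$, $\theta$ and $m$ are continuous in $\tau$. Consider the conditions
$$\tau\ge\varepsilon m,\qquad\theta\le h/4.\tag{6}$$
They hold for large $\tau$, because $m$ is bounded and (5) gives $p_i\to0$. Until Step 5, let $\tau$ be any value satisfying (6).

If $\xi>0$, then $\tilde E[w]=\alpha-\sqrt{\bar\mu}$. Raising the $\tilde p_i$ to add power $\sqrt{\bar\mu}$ increases $\sum_i\mu_i^2\tilde p_i$ by at most $\bar\mu^{3/2}$. So this sum is at least $\bar\mu(h-\sqrt{\bar\mu})\ge\bar\mu h/2$. Since $\theta\ge\xi\sum_i\mu_i^2\tilde p_i$, in all cases
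$$\xi\bar\mu\le1/2.\tag{7}$$

**Step 2: few parties have large odds.** Let $K=\lceil3/\gamma\rceil$. Suppose that a set $J$ of $K$ parties all have $o_i>K$.

By (5), the mean of $q_i(s_i)$ given that $i$ is honest is at least $\tau o_i$. Hence $E[M\mid A]\ge\tau\max_{i\in J\setminus A}o_i$, where an empty maximum is $0$. This maximum and the indicator of safety are both nonincreasing in $A$. Apply Harris's inequality, and keep only the outcomes in which exactly one member of $J$ is honest:
$$m\ge\tau E\Big[\max_{i\in J\setminus A}o_i\Big]\ge\tau K\prod_{i\in J}p_i\ge\frac{\tau K}{e}>\frac\tau\varepsilon.$$
This contradicts (6). So the parties outside $I=\{i:o_i\le K\}$ hold power at most $K\bar\mu=o(1)$. Define
$$X=\sum_{i\in I\setminus A}\mu_io_i-\sum_{i\in I\cap A}\mu_i.$$
Then $|X|\le K$. By (7), $\tilde E[X]=\sum_{i\in I}\mu_i\tilde p_i(e^{\xi\mu_i}-1)=\theta-o(1)$.

**Step 3: $X$ concentrates.** Let $Y$ be either $1$ or $M+\tau$. Both have the form $\max_iy_i(s_i)$ with $y_i\ge0$. Put $U=\{w<\alpha+\bar\mu\}$ and $F=\{|X-\tilde E[X]|>\bar\mu^{1/8}\}$. We claim that
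$$E[Y;F\cap U]=o(1)\,E[Y;\text{safe}].\tag{8}$$

Suppose that an event $C$ has $\tilde\sigma$-probability at most $\eta$ conditional on any value of any one coordinate. For $t\ge0$, let $z=\sum_i\tilde\sigma(y_i>t)$. Then
$$\tilde\sigma(\{Y>t\}\cap C)\le\eta\min\{1,z\},\qquad\tilde\sigma(Y>t)\ge1-e^{-z}\ge\tfrac12\min\{1,z\}.$$
Integrating over $t$ gives $\tilde E[Y;C]\le2\eta\,\tilde E[Y]$.

For $C=F$, the terms of $X$ have ranges at most $(K+1)\mu_i$, and $\sum_i\mu_i^2\le\bar\mu$. Hoeffding's inequality gives $\eta=\exp(-\Omega(\bar\mu^{-3/4}))$.

For $C=\{|w-\tilde E[w]|\ge\sqrt{\bar\mu}\}$, the variance of $w$ is at most $\bar\mu/4$. Chebyshev's inequality gives $\eta\le1/3$ for small $\bar\mu$. So the complement of this event carries at least a third of $\tilde E[Y]$. On that complement the profile is safe, and $\xi(w-\alpha)\ge-\bar\mu^{-1/2}$ by (7) and the choice of $\xi$.

Finally, $\sigma$ is proportional to $\tilde\sigma e^{\xi(w-\alpha)}$, and $\xi(w-\alpha)\le1/2$ on $U$. Therefore
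$$\frac{E[Y;F\cap U]}{E[Y;\text{safe}]}\le6\exp\big(\tfrac12+\bar\mu^{-1/2}-\Omega(\bar\mu^{-3/4})\big)=o(1),$$
which proves (8).

**Step 4: the boundary terms.** Let $Y_i=\max_{j\ne i}y_j(s_j)$. Independence and $p_i=o_i(1-p_i)$ give, for any function $\psi$,
$$E\Big[\sum_{i\in I\cap A}\mu_iY_i\,\psi(w-\mu_i)\Big]=E\Big[\psi(w)\sum_{i\in I\setminus A}\mu_io_iY_i\Big].\tag{9}$$
With $Y=1$ and $\psi=\mathbf 1[w<\alpha]$, this says that the expected critical power within $I$ equals $E[X;\text{safe}]$. By (8),
$$E[c]\ge(\theta-o(1))Z.\tag{10}$$

Now let $Y=M+\tau$. Let $\psi$ be nonincreasing, with values in $[0,2]$, and zero from $\alpha+\bar\mu$ on. Put
$$\Delta=\sum_{i\in I\cap A}\mu_i\big(\psi(w-\mu_i)-\psi(w)\big)\ge0.$$
We have $Y_i\le Y$, with equality for all but at most one $i$. Restricting the left side of (9) to $U$ and using (8) therefore gives
$$E[Y\Delta;W]\le E[YX\psi(w)]+2\bar\mu\,E[Y;U]\le\theta\,E[Y\psi(w)]+o(1)\,E[Y;U].$$

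For equal power, take $\psi=\mathbf 1[w<\alpha]$. Then $\Delta\ge\alpha-o(1)$ on $W$, so
$$(\alpha-o(1))\,E[Y;W]\le(\theta+o(1))\,E[Y;\text{safe}].$$

For unequal power, take $\psi=2$ below $\alpha$, and $\psi(w)=(\alpha+\bar\mu-w)/\bar\mu$ on $W$. On $W$, every infractor has $\psi(w-\mu_i)-\psi(w)\ge\mu_i/\bar\mu$. Hence $\Delta\ge h-o(1)$ there, and
$$(h-\theta-o(1))\,E[Y;W]\le(2\theta+o(1))\,E[Y;\text{safe}].$$

Since $h-\theta\ge3h/4$, both cases yield
$$E[M+\tau;W]\le\big(T\theta/\Lambda+o(1)\big)(m+\tau)Z.\tag{11}$$

**Step 5: conclusion.** By (6), $m+\tau\le\tau(\Lambda-5B)/B$. Substitute (10) and (11) into Lemma 2, and use $T\le B/\gamma$:
$$E[\Gamma\mid\text{safe}]\le\tau B\big(1-5T\theta/\Lambda+o(1)\big).\tag{12}$$

If (6) holds for all $\tau>0$, letting $\tau\to0$ shows that some safe profile has $\Gamma\le0$. Otherwise, by continuity, some $\tau>0$ satisfies (6) with one of its conditions tight.

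- If $\theta=h/4$, then $5T\theta/\Lambda\ge5/4$, so the right side of (12) is negative.
- If $\tau=\varepsilon m$, it is at most $(1+o(1))\varepsilon Bm$. This is at most $Dm$, because $D/(\varepsilon B)\ge1+\gamma$.

In either case $E[\Gamma-DM\mid\text{safe}]\le0$, which gives the required profile. ∎

### A.6 Proof of Corollary 1

Let $Q=\sqrt{\Lambda D}$, so that $8D\le Q\le\Lambda/8$. The budget $B=Q-4D$ meets the hypotheses of Theorem 3. Also $B^2+7BD=(Q-4D)(Q+3D)\le\Lambda D$, so the cap given there is at most $D$.

Next let $Q'=\sqrt{\alpha TD}\ge8D$ and $B=Q'+2D\le T$. Then
$$\frac{B^2}{\alpha T+2B}-D=\frac{2Q'D}{\alpha T+2B}\ge5\gamma^2T.$$
For small $\bar\mu$, Theorem 1(1) with $\pi=0$ rules out every defense of cost at most $D$. ∎

### A.7 Proof of Theorem 4

Pay each infractor the value of its lost payout at the final exchange rate. This takes a budget of at most $D$. Every party now holds the value of $\mu_i(V+G)$ tokens, whatever it does. So the game has the form (1), with $T'=T+G(x_{\max}-x_{\min})\le2T$ in place of $T$ and no further payouts.

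Add the contract of Theorem 1(2) with budget $T'\bar\mu^{1/7}$. A correlated equilibrium is an equilibrium of cost zero. Hence
$$0\ge(1-\pi)\,T'\bar\mu^{2/7}/4-O(T'\bar\mu^{1/3}),$$
which gives $1-\pi=O(\bar\mu^{1/21})$. ∎

### A.8 Proof of Theorem 5

Let $k=\lceil\bar\mu^{-2/3}\rceil$, and let the core be the $2k$ largest parties. We may assume that $\bar\mu$ is small and that $2k\bar\mu T\le B/3$, since otherwise the claim is trivial. The contract has no messages and three parts.

- Each core member $i$ receives $\mu_iT$ if the attack succeeds.
- The core is split into $k$ pairs. In each pair, a prize $B/(3k)$ goes to the first member if their moves agree, and to the second otherwise.
- The crowd's infractors share $B/3$ in proportion to power.

The argument of Lemma 1(1) applies conditionally on the public signal. It therefore suffices to prove the bound for $\mathrm{Reg}(\nu)$ when $\nu$ is a product distribution.

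Suppose that the members of a pair infract with probabilities $(1+a)/2$ and $(1+b)/2$. Their gains from best responses sum to
$$\frac B{6k}\big((|b|-ab)+(|a|+ab)\big)=\frac{B}{6k}(|a|+|b|).$$
If $\mathrm{Reg}(\nu)\ge B/12$, we are done. Otherwise these absolute values sum to less than $k/2$ over the core. So at least $k$ core members infract with probability in $[1/4,3/4]$.

Each of these members can be viewed as using a fair coin with probability $1/2$. Except with probability $e^{-\Omega(k)}$, at least $k/4$ of them do so. They are at least as large as any crowd member $i$. By Erdős's bound, $\alpha-\mu_i\le w_{-i}<\alpha$ has probability $O(k^{-1/2})$.

Now let each honest crowd member switch at rate $1$. The expected losses from the exchange rate total $O(Tk^{-1/2})$. The gains in payments are always nonnegative, and at a safe profile they total at least
$$\frac B3\cdot\frac{1-\alpha-2k\bar\mu}{\alpha+\bar\mu}\ge\frac B{12}.$$
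Hence $\mathrm{Reg}(\nu)\ge(1-\pi)B/12-O(T\bar\mu^{1/3})$. ∎
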